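# ONE GAUSSIAN MOMENT THAT BOUNDS WHAT A LOCAL MEMORY HOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A memory that answers only near its stored items must keep their regions apart. For the escape and retrieval field (ERF) of Anonymous (2027), a capacity theorem bounds from both sides the number of random items that can be kept apart at a given tolerance, and certifies retrieval and rejection below that number. We give a simpler, self-contained proof of the whole theorem. Its analytic core is a pair of bounds on spherical caps. We read both from the first moment of a Gaussian coordinate over a cone, which factors into elementary one-dimensional integrals. No surface-area formula, Gamma function or Wallis integral is needed. The dynamical guarantees follow from the triangle inequality and one completed square. Every bound is recovered with its original constant or a better one.

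## 1 INTRODUCTION

A local associative memory trades tolerance against capacity: larger regions accept more heavily corrupted cues, but collide sooner. Anonymous (2027), called *the source* below, makes this trade-off precise for the ERF. We take its capacity theorem (Theorem 10 there) as its main theorem, because it combines the results on retention, escape and separation (Proposition 1 and Theorems 2 and 7 there). We prove those three results as well, and assume nothing from the source.

The capacity theorem rests on two-sided bounds for the measure $p$ of a spherical cap. The upper bound has several short proofs. The proofs of the lower bound known to us start from the surface measure of the cap. They must then estimate its normalising constant, a ratio of Gamma functions or a Wallis integral. The shortest of them, by Aldaz & Pérez Lázaro (2009), quotes that estimate as a separate result.

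We avoid the normalising constant altogether. Let $Z$ be the first coordinate of a standard Gaussian vector $g\in\mathbb R^d$, and let $C=\{Z\ge\varepsilon\|g\|\}$, so that $p=\Pr(C)$. The argument is

$$
\sqrt{2/\pi}\;p\;\le\;\mathbb E[Z\mathbf 1_C]=\frac{(1-\varepsilon^2)^{(d-1)/2}}{\sqrt{2\pi}}\;\le\;\sqrt d\;p. \tag{1}
$$

The equality is a product of one-dimensional integrals. The left inequality holds because raising a threshold raises the mean above it, and the right one because $Z\le\|g\|$.

This note contributes:

- **Both cap bounds from one moment.** Equation (1) replaces the source's beta density, log-convexity estimate and monotonicity argument.
- **Retention without calculus.** A trajectory stays in an isolated support because the kernel there exceeds its cutoff.
- **The full theorem, with a sharper converse.** At failure probability $\delta$, the main term of the upper bound on capacity gains a factor $\sqrt\delta$.

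## 2 THE FIELD AND ITS GUARANTEES

We first recall the source's model and then state its deterministic guarantees, which are proved in Appendix A. Fix a reference point $c\in\mathbb R^d$, memories $m_1,\dots,m_K\ne c$, radii $R_i>0$, a cutoff $\kappa\in(0,1)$ and an angle $\theta\in(0,\pi/2)$. Put

$$
v_i=m_i-c,\qquad \nu_i=\|v_i\|,\qquad u_i=v_i/\nu_i,\qquad d_i(x)=\|x-m_i\|.
$$

Let $u(x)=(x-c)/\|x-c\|$, with $u(c)=0$. Write $\alpha_{ij}=\angle(v_i,v_j)$ and $\alpha_{\min}=\min_{i\ne j}\alpha_{ij}$.

### 2.1 Supports, update and runs

Memory $i$ has the *support* $B_i=\{x:d_i(x)<R_i\}$, called *isolated* if it meets no other support. Let $S(x)=\{i:x\in B_i\}$. The *static rule* rejects $x$ if $S(x)=\emptyset$ and otherwise retrieves $\arg\min_i d_i(x)/R_i$. Memory $i$ has *tolerance* $t$ if $d_i(x)^2<t\nu_i^2$ implies $S(x)=\{i\}$.

The Gaussian kernel of memory $i$ can be written $w_i=\kappa^{d_i(x)^2/R_i^2}$. One step of the field sends $x$ to

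$$
x^+=x+\frac{\ell}{\max(1,W)}\Big[\kappa\,u(x)-\sum_{i\in S(x)}\frac{w_i}{R_i}(x-m_i)\Big],
\qquad W=\ell\sum_{i\in S(x)}\frac{w_i}{R_i}. \tag{2}
$$

Here $\ell$ is the mean of the radii $R_i$, $i\in S(x)$, with weights $w_i$. If $S(x)=\emptyset$, then $\ell=\|x-c\|\sin\theta$.

Let $U=\max_i(\nu_i+R_i)$ and $U_c=\{x:\|x-c\|>U\}$. A *run* iterates $x_{n+1}=x_n^+$ from a cue $x_0$. It stops when it lies in a support after a step shorter than a prescribed threshold, when it *escapes* into $U_c$, or when its step budget is spent. Its verdict is the static rule applied to its last state.

### 2.2 Retention and escape

The first two guarantees hold for arbitrary radii.

**Proposition 1 (isolated supports retain).** *If $B_i$ is isolated and $x\in B_i$, then $x^+\in B_i$.*

**Theorem 2 (unsupported states escape).** *Put $\gamma=1+\kappa\sin\theta$. If $x_0\ne c$ and $x_0,\dots,x_{n-1}$ lie in no support, then $x_n-c=\gamma^n(x_0-c)$. A trajectory that enters $U_c$ remains there and diverges at this rate.*

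### 2.3 Geometric radii

From here on, unless stated otherwise, $R_i=\nu_i\sin\theta$.

**Theorem 3 (separated stores retrieve and reject).** *If $\alpha_{\min}\ge2\theta$, every support is isolated and (a) and (b) hold. When all $\nu_i$ are equal, this condition is also necessary for every support to be isolated. Part (c) needs no separation.*

*(a) Perturbed cues. For $x_0\in B_i$, the static rule retrieves $i$. The run stays in $B_i$, does not escape, and retrieves $i$. Every memory has tolerance $\sin^2\theta$, which equals $t^*=\frac12(1-\cos\alpha_{\min})$ when $\theta=\alpha_{\min}/2$.*

*(b) Partial cues. Let $x_0=c+Pv_i$ for an orthogonal projection $P$, and let $q=\|Pv_i\|^2/\nu_i^2$. Then $d_i(x_0)^2=(1-q)\nu_i^2$, so $x_0\in B_i$ exactly when $q>\cos^2\theta$. If $0<q\le\cos^2\theta$ and $\arccos\sqrt q<\alpha_{\min}-\theta$, then (c) applies to $x_0$.*

*(c) Cues outside the cones. Suppose $x_0\ne c$ and $\angle(x_0-c,v_j)\ge\theta$ for all $j$. Then the ray from $c$ through $x_0$ misses every support, and both the static rule and the run reject $x_0$, whatever the budget. If $\|x_0-c\|\le U$, the trajectory first enters $U_c$ at step $\lfloor\ln(U/\|x_0-c\|)/\ln\gamma\rfloor+1$.*

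## 3 CAPACITY AND TOLERANCE

By Theorem 3, it remains to control the smallest angle in a random store. We first treat one pair of directions and then count pairs.

### 3.1 One moment for both cap bounds

Let $p_d(\varepsilon)$ be the probability that a uniform point of $S^{d-1}$ has inner product at least $\varepsilon$ with a fixed unit vector. We use one standard consequence of rotation invariance: for $g\sim\mathcal N(0,I_d)$, the direction $g/\|g\|$ is uniform and independent of $\|g\|$.

**Lemma 4 (cap bounds).** *For $d\ge2$, $\varepsilon\in[0,1)$ and $s=\sqrt{1-\varepsilon^2}$,*

$$
\frac{s^{d-1}}{\sqrt{2\pi d}}\le p_d(\varepsilon)\le\frac{s^{d-1}}2 .
$$

*Proof of Lemma 4.* Write $g=(Z,Y)\in\mathbb R\times\mathbb R^{d-1}$. Then $p=p_d(\varepsilon)$ is the probability of

$$
C=\{Z\ge\varepsilon\|g\|\}=\{Z\ge\varepsilon\|Y\|/s\}.
$$

Integrate first over $Z$, using $\int_a^\infty ze^{-z^2/2}\,dz=e^{-a^2/2}$. Then integrate over each coordinate of $Y$, using $1+\varepsilon^2/s^2=1/s^2$:

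$$
\sqrt{2\pi}\;\mathbb E[Z\mathbf 1_C]
=\mathbb E\,e^{-\varepsilon^2\|Y\|^2/(2s^2)}
=\Big(\int_{\mathbb R}e^{-y^2/(2s^2)}\frac{dy}{\sqrt{2\pi}}\Big)^{d-1}
=s^{d-1}. \tag{3}
$$

*Lower bound.* The event $C$ depends only on the direction of $g$, and $(\mathbb E\|g\|)^2\le\mathbb E\|g\|^2=d$. Hence

$$
\mathbb E[Z\mathbf 1_C]\le\mathbb E\big[\|g\|\mathbf 1_C\big]=p\,\mathbb E\|g\|\le p\sqrt d .
$$

*Upper bound.* Given $Y$, the event $C$ is $\{Z\ge a\}$ for some $a\ge0$. Discarding the values in $[0,a)$ can only raise the mean, so $\mathbb E[Z\mid Z\ge a]\ge\mathbb E[Z\mid Z\ge0]=\sqrt{2/\pi}$. Hence $\mathbb E[Z\mathbf 1_C]\ge p\sqrt{2/\pi}$. □

### 3.2 The capacity theorem

**Theorem 5 (capacity; Theorem 10 of the source).** *Let $d,K\ge2$, let $u_1,\dots,u_K$ be independent and uniform on $S^{d-1}$, and let the norms $\nu_i>0$ be arbitrary. Fix $\varepsilon\in[0,1)$, $\delta\in(0,1)$ and $t\in(0,\frac12)$, and put*

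$$
\theta_t=\arcsin\sqrt t,\qquad L=\big(4t(1-t)\big)^{-(d-1)/4},\qquad
\varepsilon_*=\sqrt{\frac2d\ln\frac{K(K-1)}{2\delta}} .
$$

*(i) Upper tail.*

$$
\Pr(\cos\alpha_{\min}\ge\varepsilon)\le\frac{K(K-1)}4(1-\varepsilon^2)^{(d-1)/2}\le\frac{K(K-1)}2e^{-d\varepsilon^2/2}.
$$

*With probability at least $1-\delta$, we have $\cos\alpha_{\min}<\varepsilon_*$, and Theorem 3 applies at $\theta=\alpha_{\min}/2$ with tolerance $t^*>\frac12(1-\varepsilon_*)$.*

*(ii) Lower tail.*

$$
\Pr(\cos\alpha_{\min}<\varepsilon)\le\frac{2\sqrt{2\pi d}}{K(K-1)(1-\varepsilon^2)^{(d-1)/2}} .
$$

*(iii) Fixed tolerance. If $K\le2\sqrt\delta\,L$, then $\alpha_{\min}>2\theta_t$ with probability at least $1-\delta$. On that event, at $\theta=\theta_t$, every support is isolated and Theorem 3(a)–(c) hold with tolerance $t$. Conversely, $\Pr(\alpha_{\min}\ge2\theta_t)\ge1-\delta$ forces*

$$
K<1+\sqrt\delta\,\Big(\frac{2\sqrt{2\pi d}}{1-\delta}\Big)^{1/2}L. \tag{4}
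$$

*For equal norms, all supports are isolated at $\theta_t$ exactly when $\alpha_{\min}\ge2\theta_t$.*

*(iv) An independent cue. Fix any store and $\theta=\theta_t$. Let $x_0=c+\rho\xi$, with $\rho>0$ and $\xi$ uniform on $S^{d-1}$. Then*

$$
\Pr\big(\angle(\xi,v_i)<\theta_t\text{ for some }i\big)\le Kp_d(\sqrt{1-t})\le\tfrac K2\,t^{(d-1)/2}.
$$

*Outside this event, the static rule and the run reject $x_0$, and its trajectory escapes. At $K=2\sqrt\delta\,L$, the last bound is $\sqrt\delta\,\big(t/(4(1-t))\big)^{(d-1)/4}$.*

The source's converse is Eq. (4) without the factor $\sqrt\delta<1$. All other bounds are identical to the source's.

*Proof of Theorem 5.* Call a pair $\{i,j\}$ *close* if $\langle u_i,u_j\rangle\ge\varepsilon$. Let $N$ count the close pairs, so that

$$
\{N>0\}=\{\cos\alpha_{\min}\ge\varepsilon\},\qquad \mu:=\mathbb EN=\tbinom K2p_d(\varepsilon)>0 .
$$

Of two distinct pairs, the first has an index $i$ that the second lacks. Conditioning on all directions except $u_i$ shows that both pairs are close with probability $p_d(\varepsilon)^2$. Thus $\mathbb EN^2\le\mu+\mu^2$. The union bound and the Cauchy–Schwarz inequality $\mu^2\le\mathbb E[N^2]\Pr(N>0)$ give

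$$
\Pr(N>0)\le\mu,\qquad \Pr(N=0)\le\frac1{1+\mu}. \tag{5}
$$

Each part now follows by substituting Lemma 4.

*(i) Upper tail.* The first inequality is Eq. (5) with the upper cap bound. The second holds because $(1-\varepsilon^2)^{(d-1)/2}\le e^{\varepsilon^2/2}e^{-d\varepsilon^2/2}$ and $e^{1/2}<2$. Almost surely $0<\alpha_{\min}<\pi$, so $\theta=\alpha_{\min}/2$ is admissible. If $\varepsilon_*<1$, the last tail bound equals $\delta$ at $\varepsilon=\varepsilon_*$. Otherwise $\cos\alpha_{\min}<1\le\varepsilon_*$ almost surely.

*(ii) Lower tail.* Use $\Pr(N=0)\le1/\mu$ and the lower cap bound.

*(iii) Fixed tolerance.* Take $\varepsilon=\cos2\theta_t=1-2t$. Then $(1-\varepsilon^2)^{(d-1)/2}=L^{-2}$, so

$$
\frac{(K-1)^2}{2\sqrt{2\pi d}\,L^2}<\mu<\frac{K^2}{4L^2}.
$$

If $K\le2\sqrt\delta\,L$, then $\Pr(\alpha_{\min}\le2\theta_t)\le\mu<\delta$, and Theorem 3 applies on the complement. For the converse, $\alpha_{\min}=2\theta_t$ has probability zero, so the hypothesis reads $\Pr(N=0)\ge1-\delta$. Equation (5) gives $\mu\le\delta/(1-\delta)$, and Eq. (4) follows. The claim for equal norms is part of Theorem 3.

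*(iv) An independent cue.* Take a union bound over the $K$ caps with $\varepsilon=\cos\theta_t=\sqrt{1-t}$, for which $s=\sqrt t$. Theorem 3(c) applies on the complement. Substituting $K=2\sqrt\delta\,L$ gives the final expression. □

## 4 DISCUSSION

**What becomes simpler.** Table 1 compares the ingredients. The main saving is in the lower cap bound, on which the lower tail and the converse depend. Its constant $\sqrt{2\pi d}$ needs no separate estimate: $\sqrt{2\pi}$ normalises a one-dimensional Gaussian, and $d$ is $\mathbb E\|g\|^2$. The upper bound then reuses the same computation.

Table 1: **Ingredients of the proofs.**

| Step | The source | Shortest other proof known to us | Here |
|---|---|---|---|
| Lower cap bound | Beta density, its Gamma constant, log-convexity of $\Gamma$ | Cap-area integral, ball volumes, a quoted Gamma-ratio inequality | Eq. (3) and $Z\le\lVert g\rVert$ |
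| Upper cap bound | An integral inequality and the derivative of a ratio | A separate argument, by substitution, area comparison or a Gaussian tail bound | Eq. (3) again |
| Retention | Derivative of a comparison map | None known | $w_i>\kappa$ |
| Separation | A cone lemma and a distance lemma | The cone argument remarked on in the source | That argument, from one identity |

**What stays the same.** The pair count is the usual second-moment argument, which the source also uses. The gain in Eq. (4) comes only from applying Cauchy–Schwarz in place of Chebyshev's inequality. The proofs for escape and for partial cues were already immediate, and we follow them.

**Where the result stops.** As in the source, capacity refers to the angular-separation certificate for uniform directions. It says nothing about overlapping fitted supports. Retention means that a trajectory stays in its support; convergence is not claimed.

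## Reproducibility statement

All proofs are given in Section 3 and Appendix A. None depends on a numerical computation.

## AI use statement

This note was written by an AI system. Its proofs have not been formally verified.

## A PROOFS FOR SECTION 2

### A.1 Retention, escape and separation

*Proof of Proposition 1.* Since $S(x)=\{i\}$, we have $\ell=R_i$ and $W=w_i\in(\kappa,1]$. By Eq. (2),

$$
\|x^+-m_i\|=\|(1-w_i)(x-m_i)+\kappa R_i\,u(x)\|\le(1-w_i+\kappa)R_i<R_i .\qquad\square
$$

*Proof of Theorem 2.* When $S(x)=\emptyset$, Eq. (2) reads $x^+-c=\gamma(x-c)$. Every support lies within distance $U$ of $c$, so this formula holds throughout $U_c$. Both claims follow by induction. □

*Proof of Theorem 3.* No support contains $c$, because $R_i<\nu_i$. For $x\ne c$, put $r=\|x-c\|$ and $\varphi=\angle(x-c,v_i)$. The law of cosines gives

$$
d_i(x)^2-R_i^2=(r-\nu_i\cos\theta)^2+2r\nu_i(\cos\theta-\cos\varphi).
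$$

The right side is nonnegative when $\varphi\ge\theta$, so

$$
x\in B_i\ \Longrightarrow\ \angle(x-c,v_i)<\theta. \tag{6}
$$

By the triangle inequality for angles, a point of $B_i\cap B_j$ forces $\alpha_{ij}<2\theta$. This proves isolation. If all norms equal $\nu$, disjointness requires $\|m_i-m_j\|=2\nu\sin(\alpha_{ij}/2)\ge2\nu\sin\theta$, which proves necessity.

*(a) Perturbed cues.* On $B_i$ we have $d_i/R_i<1\le d_j/R_j$ for all $j\ne i$. By Proposition 1 the run stays in $B_i$, which is disjoint from $U_c$. The tolerance is $R_i^2/\nu_i^2=\sin^2\theta$.

*(b) Partial cues.* Pythagoras gives the distance. For $q>0$, the identity $\langle Pv_i,v_i\rangle=\|Pv_i\|^2$ gives $\angle(Pv_i,v_i)=\arccos\sqrt q$. Under the stated conditions this angle is at least $\theta$, and $\angle(Pv_i,v_j)\ge\alpha_{\min}-\arccos\sqrt q>\theta$ for $j\ne i$.

*(c) Cues outside the cones.* By Eq. (6), the ray misses every support. Theorem 2 then gives, by induction, $x_n-c=\gamma^n(x_0-c)$ for all $n$. The static rule rejects each of these states. The entry step is the least $n$ with $\gamma^n\|x_0-c\|>U$. □

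### A.2 Remaining clauses of the source's guarantees

The source's Proposition 1 and Theorem 7 contain three further clauses. The argument above does not use them; we prove them for completeness.

**Outward starts.** Let the radii be arbitrary and the supports pairwise disjoint. A trajectory from $m_i+ru_i$ with $r\ge R_i$ never enters $B_i$. Indeed, by Theorem 2 it moves outward along this ray while it is unsupported. Any support it reaches therefore differs from $B_i$, and retains it by Proposition 1.

**The stationary point.** Let $B_i$ be isolated, with arbitrary radius, and assume $\kappa<e^{-1/2}$, as the source does here. On $[0,R_i]$, the function $r\mapsto r\kappa^{r^2/R_i^2}$ rises from $0$ to its maximum at $R_i/\sqrt{2\ln(1/\kappa)}<R_i$ and then falls to $\kappa R_i$. It therefore equals $\kappa R_i$ at exactly one $r_i\in(0,R_i)$, which is the source's $s_1\sigma_i$.

A point $x\in B_i$ is stationary exactly when $w_i(x-m_i)=\kappa R_i\,u(x)$. This excludes $x=c$, and taking norms gives $d_i(x)=r_i$. The condition is thus $x-m_i=r_iu(x)$, or equivalently

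$$
v_i=(\|x-c\|-r_i)\,u(x).
$$

Hence $u(x)=\pm u_i$. The solutions are $m_i+r_iu_i$ and, only when $\nu_i<r_i$, also $m_i-r_iu_i$. Geometric radii satisfy $r_i<R_i<\nu_i$, so their stationary point is unique. For arbitrary radii, the source's uniqueness clause needs the additional hypothesis $\nu_i\ge r_i$.

**Tightness.** Take geometric radii with $\nu_i=\nu_j=\nu$ and $0<\alpha_{ij}<2\theta$. Choose $\varphi\in(\alpha_{ij}/2,\theta)$, and rotate $u_i$ by $\varphi$ towards $u_j$ in their common plane to obtain a unit vector $e$. Let $P$ be the orthogonal projection of rank $d-1$ that removes the direction perpendicular to $e$ in this plane.

The partial cue $x_0=c+Pv_i=c+\nu\cos\varphi\,e$ has $q=\cos^2\varphi>\cos^2\theta$. Since $\angle(e,u_j)=|\alpha_{ij}-\varphi|<\varphi$, we get $d_j(x_0)<d_i(x_0)<R_i=R_j$. This cue lies in both supports, and the static rule accepts it without retrieving $i$.

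## B RELATED WORK

**Spherical caps.** The inequalities of Lemma 4 are known. Litvak et al. (2025, Lemma 2.1) attribute the lower bound to Böröczky & Wintsche (2003, Corollary 3.2) and the upper bound to Aubrun & Szarek (2017, Proposition 5.1). Hu (2026, Appendix A.2) obtains the upper bound by a substitution in the cap integral. It also follows by comparing the cap with the hemisphere on the same base. The closest precedent for our argument is Aldaz & Pérez Lázaro (2009, Lemma 2.1), who insert the axial coordinate into the cap integral to make it exactly integrable, as the source also does. We borrow that weight and integrate it against Gaussian measure, where it factors and leaves no constant to estimate.

**Gaussian representations.** Conditioning on $Y$ and applying a Gaussian tail bound is a standard route to upper cap bounds; see, for example, arXiv:2612.20070, Lemma A.8. Our upper bound is a variant of it. At $\varepsilon=0$, the factorisation of a Gaussian moment into radial and angular parts is the familiar way to estimate the mean absolute coordinate of a random unit vector. We have not found the two-sided argument of Eq. (1) in the literature, although its ingredients are classical.

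**Minimum angles.** Cai et al. (2013) derive limit laws for $\alpha_{\min}$ using the pairwise independence of the angles and the Chen–Stein method. These do not supply the finite bounds of Theorem 5. Brauchart et al. (2015, Proposition 3.5) give finite product bounds, but their upper bound on the probability of separation uses caps of half the angle and so does not yield Eq. (4). The second inequality in Eq. (5) is an instance of the inequality of Chung & Erdős (1952). The field, the statements of its guarantees and the reduction of capacity to the minimum angle are due to Anonymous (2027).
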